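# A Short Proof of an Upper Bound on ATSP Neighborhood Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin and Yeo (Discrete Appl. Math. 129 (2003) 533–538) proved that, unless NP $\subseteq$ P/poly, a polynomial time searchable neighborhood for the Asymmetric Traveling Salesman Problem (ATSP) cannot have size at least $\beta(n-k)!$ for all large $n$, where the integer $k\ge 1$ and the real $\beta>0$ are fixed. Their proof rests on an estimate for the greedy covering algorithm. We give a short direct proof, which searches a single neighborhood after labeling the vertices at random. It also yields the bound under the weaker assumption NP $\neq$ RP. Under either assumption, one more count improves the bound to $(n-\lceil n^{1-\varepsilon}\rceil)!$ for every fixed $\varepsilon$ with $0<\varepsilon<1$.

*Keywords:* ATSP, exponential neighborhoods, upper bounds, randomized reductions.

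## 1 Introduction, Definitions and Notation

An instance of the *Asymmetric Traveling Salesman Problem* (ATSP) assigns a *cost* to each arc of the complete digraph $\overleftrightarrow{K}_n$ with vertices $1,2,\ldots,n$. A *tour* is a hamiltonian cycle of $\overleftrightarrow{K}_n$, and the task is to find a tour whose arcs have the least total cost.

A local search heuristic repeatedly replaces its current tour by the cheapest tour in a neighborhood, so it is natural to ask how large an efficiently searchable neighborhood can be. Sarvanov and Doroshko [10] and, independently, Gutin [7] found neighborhoods of about $(n/2)!$ tours that can be searched in cubic time. Many other constructions are surveyed by Deineko and Woeginger [5].

We use the notion of neighborhood from [5, 8]. For each $n$, let $\Pi=\Pi_n$ be a set of permutations of $\{1,\ldots,n\}$. The *neighborhood* of a tour $T=x_1x_2\ldots x_nx_1$ with $x_1=1$ is
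$$N_\Pi(T)=\{x_{\pi(1)}x_{\pi(2)}\ldots x_{\pi(n)}x_{\pi(1)}:\ \pi\in\Pi\}.$$
It is *polynomially searchable* if a polynomial time algorithm, given the arc costs, returns a cheapest tour in it. We will need only the neighborhood of the tour $1\,2\ldots n\,1$, namely
$$N=\{\pi(1)\pi(2)\ldots\pi(n)\pi(1):\ \pi\in\Pi\}.$$
Our hypotheses are lower bounds on $|\Pi|$. Since $|\Pi|\ge |N|$, the results also apply if size is measured by the number of distinct tours.

Deineko and Woeginger [5] conjectured that, if P $\ne$ NP, polynomially searchable neighborhoods cannot contain a constant fraction of all tours. The closest work to ours is the main theorem of Gutin and Yeo [8, Theorem 2.2]: *for a fixed integer $k\geq 1$ and a constant $\beta>0$, if $|\Pi_n|\ge\beta(n-k)!$ for all large $n$ and all the neighborhoods $N_\Pi(T)$ are polynomially searchable, then* NP $\subseteq$ P/poly. Their proof is the only one we know of. It forms the set system of all $(n-1)!$ neighborhoods and counts the neighborhoods containing a given tour. It then applies a quoted estimate for the greedy covering algorithm to cover all tours by polynomially many neighborhoods.

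In Section 2 we prove this theorem without the set system or the covering estimate, by following one hamiltonian cycle under a random labeling. The proof also gives NP $=$ RP. In Section 3, which is not needed for Section 2, we obtain the same conclusions from the weaker size hypothesis $|\Pi_n|\ge(n-\lceil n^{1-\varepsilon}\rceil)!$, where $0<\varepsilon<1$ is fixed. We do not settle the conjecture of [5] under P $\ne$ NP alone.

Recall that P/poly consists of the problems decidable in polynomial time with the help of a polynomially long *advice* string that depends only on the input length. The class RP $\subseteq$ NP consists of the problems with a randomized polynomial time algorithm that never accepts a no-instance and accepts each yes-instance with probability at least $1/2$. Both classes are closed under polynomial time many-one reductions; see [2]. Adleman [1] showed that RP $\subseteq$ P/poly, so NP $\ne$ RP is a weaker assumption than NP $\not\subseteq$ P/poly. Apart from these basic facts, our proofs use only that it is NP-complete to decide whether a digraph has a hamiltonian cycle [9] and, in Section 3, a hamiltonian path [6].

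The devices we use are standard. A random labeling turns a fixed hamiltonian cycle into a uniformly random one, a fact familiar from Blum's zero-knowledge protocol [3]. The same symmetry underlies the count in [8], and relabeled copies of a fixed family of permutations also appear in exponential time algorithms for the TSP [4]. The union bound that turns random choices into advice is Adleman's [1], and we write it out in full.

## 2 An Upper Bound for Polynomially Searchable Neighborhoods

The following statement contains the theorem of Gutin and Yeo.

**Theorem 2.1** *Fix an integer $k\ge1$ and a constant $\beta>0$. If $|\Pi_n|\ge\beta(n-k)!$ for all sufficiently large $n$ and $N$ is polynomially searchable, then* NP $=$ RP *and* NP $\subseteq$ P/poly.

**Proof:** Let $D$ be a digraph on $n$ vertices, with $n$ large. We test whether $D$ is hamiltonian as follows. Label its vertices with $1,\ldots,n$ by a uniformly random bijection, give cost $0$ to the arcs of $D$ and cost $1$ to all other arcs, and search $N$. The test *succeeds* if the tour returned has cost $0$.

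If $D$ is not hamiltonian, the test never succeeds. If $D$ has a hamiltonian cycle $v_1v_2\ldots v_nv_1$, then the labels of $v_1,v_2,\ldots,v_n$ form a uniformly random permutation. This permutation lies in $\Pi$ with probability $|\Pi|/n!\ge\beta n^{-k}$, and in that case $N$ contains a tour of cost $0$ and the test succeeds. Hence $t=\lceil 1/\beta\rceil n^{k+2}$ independent tests all fail with probability at most
$$(1-\beta n^{-k})^t\le e^{-n^2}.$$
Thus hamiltonicity is in RP, and NP $=$ RP.

There are at most $2^{n^2}$ digraphs on a given set of $n$ vertices, and $2^{n^2}e^{-n^2}<1$. So some list of $t$ labelings gives a success for every hamiltonian digraph on that set. With this list as advice, hamiltonicity is decided in polynomial time, and NP $\subseteq$ P/poly. $\square$

We add two remarks on the model of computation. First, the conclusion NP $\subseteq$ P/poly remains valid if the search algorithm itself needs polynomial advice, since that advice can be appended to the list of labelings.

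Second, for the conclusion NP $=$ RP one may insist on fair coins. To choose among $M$ labelings, read $\lceil\log_2M\rceil$ random bits as an integer and take the labeling whose lexicographic rank is that integer modulo $M$. Each labeling then has probability at least $1/(2M)$. This at worst halves the success probability of a test, so the $t$ tests all fail with probability at most $e^{-n^2/2}<1/2$.

## 3 A Stronger Upper Bound

The test also works for smaller neighborhoods if we place a small digraph at random inside $\overleftrightarrow{K}_n$ and look for a hamiltonian path. The only new step is to count the short paths that lie on tours of $N$.

**Theorem 3.1** *Fix $\varepsilon$ with $0<\varepsilon<1$. If $|\Pi_n|\ge(n-\lceil n^{1-\varepsilon}\rceil)!$ for all sufficiently large $n$ and $N$ is polynomially searchable, then* NP $=$ RP *and* NP $\subseteq$ P/poly.

**Proof:** Fix an integer $a\ge2/\varepsilon$. Let $D$ be a digraph on $m$ vertices, with $m$ large, and put $n=m^a$ and $r=n/m^2$. Then $r$ is an integer and $r\ge n^{1-\varepsilon}$, so $|\Pi|\ge(n-r)!$.

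Let $Q$ be the set of sequences of $m$ distinct vertices of $\overleftrightarrow{K}_n$ that occur consecutively on some tour of $N$. The first $rm$ entries of any $\pi\in\Pi$ split into $r$ members of $Q$. Therefore
$$(n-r)!\le|\Pi|\le|Q|^r\,(n-rm)!.$$
The quotient $(n-r)!/(n-rm)!$ is a product of $r(m-1)$ integers, each greater than $n-rm=n(1-1/m)$. Taking $r$th roots, we get
$$|Q|\ge n^{m-1}(1-1/m)^{m-1}\ge n^{m-1}/e.$$

Now label the vertices of $D$ by a uniformly random injection into $\{1,\ldots,n\}$. Give cost $0$ to the arcs of $D$ and cost $1$ to all other arcs of $\overleftrightarrow{K}_n$, and search $N$. The test succeeds if the tour returned has cost at most $n-m+1$, that is, if it uses at least $m-1$ arcs of $D$.

Since $m<n$, the arcs of $D$ on a tour form vertex-disjoint paths. So a success implies that $D$ has a hamiltonian path. Conversely, suppose that $v_1\ldots v_m$ is a hamiltonian path of $D$. Its sequence of labels lies in $Q$ with probability at least $|Q|/n^m\ge1/(en)$. In that case some tour of $N$ contains the path, and the test succeeds.

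Hence $3nm^2$ independent tests, which take time polynomial in $m$, all fail with probability at most $e^{-m^2}$. This puts the hamiltonian path problem in RP. Since $2^{m^2}e^{-m^2}<1$, one list of $3nm^2$ labelings serves all digraphs on a given set of $m$ vertices, so the problem is also in P/poly. As it is NP-complete, both conclusions follow. $\square$

The two remarks of Section 2 apply here as well, with $e^{-m^2/2}$ in place of $e^{-n^2/2}$.
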